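# The Universal Value of Information in Diffusion Channel Selection with Small Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller uses one of $n$ randomly varying channels at a time and pays $c$ for each switch. It sees either every channel or only the one in use. We compare the optimal long run losses in these two situations, measured against always occupying the best channel for free. For a fixed number of independent, identical, stationary one-dimensional diffusions satisfying regularity conditions, we prove that as $c\to0$, losing sight of the idle channels is equivalent to multiplying $c$ by a constant $\kappa\in(1,\infty)$. This constant depends neither on the number of channels nor on their dynamics. The result survives downward jumps of bounded rate, while upward jumps raise the partial observation loss from order $c^{2/3}$ to order $c^{1/2}$. For $n=c^{-\alpha+o(1)}$ Ornstein–Uhlenbeck channels we obtain sharp asymptotics, with transitions at $\alpha=1/3$ and $\alpha=1$. Finally, for arbitrary channels with rewards in $[0,1]$, the squared loss under partial observation is at most $8(n-1)$ times the loss under full observation.

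## 1. Introduction

A radio choosing a frequency band, a firm choosing a market and a client choosing a server all draw on a resource whose quality drifts. In each case changing resource is costly, and trying an alternative may be the only way to learn its quality. These are restless bandit problems in the sense of Whittle [13]. A designer can improve such a system by adding resources, by monitoring the idle ones, or by making switches cheaper. In this paper we ask how these three investments compare.

The question was posed by Wang, Nazarathy and Taimre [12] for two-state Markov channels. They evaluated specific policies and suggested that the resulting tradeoffs could guide the design of systems with richer dynamics. For two-state channels without switching costs, see Ahmad et al. [1]. Guha, Munagala and Shi [7] give a 2-approximation for a class of restless bandits with switching costs.

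For diffusions, small costs are well understood when the state is observed. Dixit [6] found the cube-root hysteresis band that underlies a loss of order $c^{2/3}$. Cai, Rosenbaum and Tankov [2] bound small-cost tracking problems by Brownian control problems with frozen coefficients, and we borrow this localization idea. Li, Nyström and Olofsson [8] study switching when the state is seen through a noisy signal.

Closest to our observation structure are the Brownian bandits of Slivkins and Upfal [10] and the autoregressive bandits of Chen, Golrezaei and Bouneffouf [4]. These works bound the order of the steady state regret, in discrete time and without switching costs. As in their algorithms, our policies inspect rivals less often when they are further behind. The interaction of feedback and switching costs has also been studied for adversarial regret against a fixed arm [3, 5], which is a different benchmark. We know of no earlier sharp comparison of full and partial observation for diffusion channels with switching costs.

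For an example, take a link whose rate depends on Rayleigh fading, and suppose that switches are already cheap. Either a monitoring receiver or a cheaper switch can be bought. For the usual diffusion model of such a link, we prove that monitoring is asymptotically worth exactly a $\kappa$-fold reduction of the switching cost. The same number $\kappa$ applies to two links or twenty, and to Gaussian or Rayleigh fluctuations.

The table shows the optimal losses for a fixed number of independent identical channels as $c\to0$. The last two rows are under Assumption A below. Here $\Lambda$ is an explicit functional of the model, and $A_{\rm I}<A_{\rm II}$ are absolute constants.

| Channels | Full observation | Partial observation |
|---|---|---|
| Two-state chains | order $c$ | order $c^{1/2}$ |
| Diffusions, possibly with downward jumps | $\sim A_{\rm I}\Lambda c^{2/3}$ | $\sim A_{\rm II}\Lambda c^{2/3}$ |
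| Diffusions with upward jumps | $\sim A_{\rm I}\Lambda c^{2/3}$ | order $c^{1/2}$ |

Within these models, information changes the order of the loss precisely when an idle channel can improve abruptly. We also show that for rewards in $[0,1]$, the square-root relation in the first row is the worst possible. For Gaussian channels we then let $n$ grow. The factor $\kappa$ persists up to about $c^{-1/3}$ channels, after which inspecting the poor channels becomes the main expense. Beyond about $1/c$ channels, polynomially many more bring no first order benefit unless they are monitored.

Section 2 gives the model and the results. Section 3 constructs $\kappa$, and Section 4 proves its universality. Section 5 treats many Gaussian channels and Section 6 treats arbitrary channels. Section 7 concludes.

## 2. Model and Summary of Results

There are $n\ge2$ channels. Channel $i$ offers reward at rate $X_i(t)$, a real càdlàg process that the controller cannot influence. The channel in use is $U(t)$, and $N(t)$ counts the switches up to time $t$. Following [12], we distinguish two cases.

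**Full Observation (Case I):** all channels are observed.

**Partial Observation (Case II):** only $X_{U(t)}(t)$ is observed.

A policy is a measurable non-anticipating rule acting on the observed record, and it may use private randomization. As in [12], several switches may occur at one instant. Each costs $c>0$ and reveals the value of the channel entered.

Write $X_{(1)}\ge\dots\ge X_{(n)}$ for the ordered values. A best channel is a *leader*, $G=X_{(1)}-X_{(2)}$ is the *gap*, and $X_{(1)}-X_U$ is the *regret*. The *loss* of a policy is
$$
\limsup_{t\to\infty}\frac1t\,\mathbb E\Big[\int_0^t\big(X_{(1)}(s)-X_{U(s)}(s)\big)\,ds+cN(t)\Big].
$$
For $J\in\{\mathrm I,\mathrm{II}\}$, let $L_J=L_J(c)$ be its infimum over all Case $J$ policies. For stationary channels, the optimal average reward is $g_J=\mathbb EX_{(1)}-L_J$.

**Assumption A.** The channels are independent copies of a stationary Markov process on an open interval $\mathcal S\subseteq\mathbb R$. It jumps from $x$ into $dy$ at rate $\nu(x,dy)$, and between jumps it follows $dX=b(X)\,dt+\sigma(X)\,dW$. Moreover:

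1. $b$ is continuous, $\sigma$ is positive and $C^1$, and $|b(x)|+\sigma(x)\le C(1+|x|)$.
2. $\nu(x,\cdot)$ is weakly continuous in $x$, with $\nu(x,\mathcal S)\le C$ and $\int|y-x|^8\nu(x,dy)\le C(1+|x|)^8$.
3. The stationary distribution function $F$ has a continuous positive density $p$ on $\mathcal S$, and $(1+|x|)^rp(x)$ is bounded for every $r$.

We say that there are *upward jumps* if $\nu(x,(x,\infty))>0$ for some $x$. Examples with $\nu=0$ are the Ornstein–Uhlenbeck process, the Rayleigh power process $dP=(1-P)\,dt+\sqrt{2P}\,dW$, and its Shannon rate $\log(1+P)$. Put
$$
\Lambda=\binom n2\int_{\mathcal S}\sigma(y)^{4/3}p(y)^2F(y)^{n-2}\,dy .
$$

**Theorem 2.1.** *There are absolute constants $A_{\rm I}=3^{2/3}/2<A_{\rm II}<\infty$ such that the following hold under Assumption A, for fixed $n$, as $c\to0$.*

*(a) $L_{\rm I}\sim A_{\rm I}\Lambda c^{2/3}$.*

*(b) Without upward jumps, $L_{\rm II}\sim A_{\rm II}\Lambda c^{2/3}$. Hence*
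$$
L_{\rm II}(c)\sim L_{\rm I}(\kappa c),\qquad \kappa=(A_{\rm II}/A_{\rm I})^{3/2}\in(1,\infty).
$$

*(c) With upward jumps, $L_{\rm II}/\sqrt c$ is bounded away from $0$ and $\infty$.*

Part (a) is the classical hysteresis scaling, which we prove in the form needed for the comparison. The constant $A_{\rm II}$ is defined in (1) below. We have no closed form for it.

**Theorem 2.2.** *Let the channels be independent stationary solutions of $dX=-X\,dt+\sqrt2\,dW$. Let $c\to0$ with $\log n/\log(1/c)\to\alpha\in(0,\infty)$.*

*(a) $L_{\rm I}\sim(3/4)^{2/3}c^{2/3}\sqrt{2\log n}$.*

*(b) If $\alpha<1$, then*
$$
L_{\rm II}\sim\kappa^{2/3}L_{\rm I}+\frac{2nc}{|\log(1-\alpha)|}.
$$
*The first term dominates for $\alpha<1/3$, and the second for $\alpha>1/3$.*

*(c) If $\alpha\ge1$, then $g_{\rm II}\sim\sqrt{2\log(1/c)}$, and so $g_{\rm II}/g_{\rm I}\to\alpha^{-1/2}$.*

**Theorem 2.3.** *For any channels with values in $[0,1]$, possibly dependent, non-Markov and non-stationary, and for any $c>0$,*
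$$
L_{\rm II}^2\le 8(n-1)L_{\rm I}.
$$
*For each $n$, the two-state channels of [12] show that $8$ cannot be replaced by a number below $2$.*

We use two facts about independent Markov channels throughout. Condition on the private randomization and on the past of all channels up to a fixed time. First, the remainder of a Case $J$ policy is then a Case $J$ policy with a known initial state. Second, in Case II, the actions up to and including the first switch out of a set of channels are determined by the paths of the channels in that set. Channels not visited since the fixed time therefore keep their conditional laws and their independence.

The letter $C$ denotes a constant that does not depend on $c$ and may change between appearances.

## 3. A Brownian Problem and the Constant $\kappa$

Consider two channels $z+\sigma B_1$ and $\sigma B_2$ on $[0,T]$, where $B_1,B_2$ are independent standard Brownian motions. The controller knows $z$ and $\sigma$, and chooses its first channel for free. Let $D=z+\sigma(B_1-B_2)$, and let $Y=\pm D$ be the current channel minus the idle one. The cost and its optimal mean are
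$$
\Gamma=\int_0^TY(s)^-\,ds+N(T),\qquad V_J(T,z,\sigma)=\inf_{\text{Case }J}\mathbb E\Gamma .
$$
We set $\Gamma=\infty$ if a rule asks for infinitely many switches.

A rule expressed in terms of $B_1,B_2$ can be used for every $(z,\sigma)$. Its expected regret is Lipschitz in $(z,\sigma)$, uniformly over rules, so $V_J$ is Lipschitz too. It is even in $z$, and staying on the initial leader shows that it is integrable in $z$.

Conditioning at time $S$ gives
$$
V_J(S+T,z,1)\ge V_J(S,z,1)+\mathbb EV_J(T,D(S),1).
$$
Lebesgue measure is invariant for $D$, so $\int V_J(T,z,1)\,dz$ is superadditive in $T$. By Fekete's lemma,
$$
A_J(T):=\frac1T\int_{\mathbb R}V_J(T,z,1)\,dz\ \longrightarrow\ A_J:=\sup_{T>0}A_J(T)\qquad(T\to\infty).\tag{1}
$$
Finiteness of $A_{\rm II}$ is proved in Section 4. Brownian scaling gives $V_J(T,z,\sigma)=V_J(\sigma^{2/3}T,\sigma^{-2/3}z,1)$, and hence
$$
\frac1T\int_0^\infty V_J(T,z,\sigma)\,dz=\tfrac12\sigma^{4/3}A_J(\sigma^{2/3}T).\tag{2}
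$$

**Lemma 3.1.** *$A_{\rm I}=3^{2/3}/2$ and $A_{\rm II}>A_{\rm I}$.*

**Proof:** Take $\sigma=1$, so that $D$ has generator $d^2/dy^2$. Put $d=3^{1/3}$ and $\lambda=d^2/4$, and define
$$
v(y)=\begin{cases}-\lambda y-(y^-)^3/6,&y\ge-d,\\ 1+\lambda y,&y\le-d.\end{cases}
$$
This function is $C^1$ and piecewise $C^2$. Direct calculation gives three properties.

- $v(y)=-\lambda|y|+\psi(y)$, where $0\le\psi\le1$ and $\psi=0$ on $[0,\infty)$.
- For $y\ne-d$, $v''(y)+y^-$ equals $q(y):=y^-\mathbf 1_{\{y<-d\}}$.
- $r(y):=1+v(-y)-v(y)$ equals $0$ for $y\le-d$ and $2$ for $y\ge d$. In between it equals $1+2\lambda y-y^3/6$, which is strictly increasing there.

For a policy of finite expected cost, Itô's formula for $v(Y)$ yields
$$
\mathbb E\Gamma=\lambda\big(\mathbb E|D(T)|-|z|\big)+\mathbb E\psi(Y(0))-\mathbb E\psi(Y(T))+\mathbb E\Theta,\tag{3}
$$
where $Y(0)$ refers to the free initial choice and
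$$
\Theta=\int_0^Tq(Y(s))\,ds+\sum_{\text{switches}}r(Y\text{ just before the switch})\ge0 .
$$
The function $z\mapsto\mathbb E|D(T)|-|z|$ has integral $\operatorname{Var}D(T)=2T$. The region $|z|>T^{3/4}$ contributes $o(T)$ to this integral.

In Case I, start on the leader and switch whenever $Y$ reaches $-d$. Then $\Theta=0$ and $\psi(Y(0))=0$, so $A_{\rm I}\le2\lambda$. Conversely, integrating the lower bound given by (3) over $|z|\le T^{3/4}$ yields $TA_{\rm I}(T)\ge2\lambda T-o(T)$. Thus $A_{\rm I}=2\lambda$.

In Case II, consider an interval $[j,j+1)\subset[0,T]$ with $j$ an integer and $|D(j)|\le1$. Condition on the past and on the randomization. Let $B$ and $B'$ be the increments after time $j$ of the channels that were current and idle just before $j$.

With a fixed positive probability, $\sup_{s\le1}|B(s)|\le1/5$. Condition on such a path. It determines the time of the first switch and is independent of $B'$. If that switch falls in the interval, its mean contribution to $\Theta$ is at least $r(-6/5)/2$, which is positive since $6/5<d$. Otherwise the interval contributes at least $\int_0^1\mathbb Eq(6/5-B'(s))\,ds>0$.

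So there is an absolute $\varepsilon_0>0$ such that every Case II policy has
$$
\mathbb E\Theta\ge\varepsilon_0\sum_{j=0}^{\lfloor T\rfloor-1}\mathbb P(|D(j)|\le1).
$$
The sum integrates to $2T-o(T)$ over $|z|\le T^{3/4}$. By (3), $A_{\rm II}\ge A_{\rm I}+2\varepsilon_0$. $\square$

The next lemma lets us work with bounded costs.

**Lemma 3.2.** *Fix $T$ and a compact set of pairs $(z,\sigma)$. For every integer $M\ge1$, all Case $J$ rules satisfy $\mathbb E[\Gamma\wedge M]\ge V_J-CM^{-1/2}$, and some Case $J$ rule with at most $M$ switches has $\mathbb E\Gamma\le V_J+CM^{-1/2}$. Here $C$ does not depend on $M$.*

**Proof:** Let $S=T\sup_{s\le T}|D(s)|$. Stop a given rule from switching after its $M$th switch. The new cost is at most $\Gamma\wedge M+S\mathbf 1_{\{\Gamma>M\}}$, so its mean is at most
$$
\mathbb E[\Gamma\wedge M]+\|S\|_2\big(\mathbb E[\Gamma\wedge M]/M\big)^{1/2}.
$$
This mean is at least $V_J$. That gives the first claim, for which we may assume $\mathbb E[\Gamma\wedge M]\le V_J\le\mathbb ES$. For the second, start from a rule with $\mathbb E\Gamma\le V_J+M^{-1/2}$. $\square$

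## 4. Block Analysis for a Fixed Number of Channels

We now prove Theorem 2.1. The idea is that near a tie the system behaves like the Brownian problem. Away from ties, a multi-scale inspection schedule keeps track of the leader at little cost, provided that there are no upward jumps.

For a time interval of length $\ell\le1$, let $\Delta$ be twice the largest oscillation, among the channels, of the continuous part $\int b\,dt+\int\sigma\,dW$. Let $\Xi$ be the total absolute size of all jumps in the interval. Put $w(x)=1+\sum_i|x_i|$.

Gronwall's inequality gives $\mathbb E_x|X_i(t)|^8\le Cw(x)^8$ for $t\le1$. The Burkholder–Davis–Gundy inequality and Assumption A then give
$$
\mathbb E_x\Delta^8\le Cw(x)^8\ell^4,\qquad \mathbb E_x\Xi\le Cw(x)\ell,\qquad \mathbb E_x[\text{number of jumps}]\le C\ell.\tag{4}
$$
In stationarity, for $\theta>0$,
$$
\mathbb E[w^8;\,G\le\theta]\le C\theta,\qquad \mathbb E[w^8G^{-7};\,G\ge\theta]\le C\theta^{-6}.\tag{5}
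$$
The first bound is a union bound over pairs of channels, using that $(1+|x|)^8p(x)$ is bounded and integrable. The second follows by summing over the ranges $2^j\theta\le G<2^{j+1}\theta$.

### One block near a tie

Fix $T\ge1$, $R>0$ and a compact interval $K\subset\mathcal S$, and put
$$
\delta=c^{1/3},\qquad h=T\delta^2 .
$$
A *block* is an interval $[jh,(j+1)h)$. Its cost is the integrated regret plus the switching costs in it. A switch is a *top switch* if it enters one of the two channels that were best at the start of the block.

Label a state so that $x_1\ge\dots\ge x_n$. Call it *regular* if
$$
x\in K^n,\qquad x_1-x_2<R\delta,\qquad x_1-x_3\ge\delta^{2/3},
$$
where the last condition is void for $n=2$. Write $z=(x_1-x_2)/\delta$.

**Lemma 4.1.** *The following hold as $c\to0$, uniformly over known regular initial states.*

*(i) Every Case $J$ policy has expected block cost at least $c\,[V_J(T,z,\sigma(x_2))-o(1)]$, even if only top switches are charged.*

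*(ii) For each $\varepsilon>0$ there are an integer $M$ and a Case $J$ rule, measurable in $x$, with expected block cost at most $c\,[V_J(T,z,\sigma(x_2))+\varepsilon+o(1)]$. The rule chooses its first channel for free, uses only channels $1$ and $2$, and makes at most $M$ switches.*

**Proof:** Let $f'=1/\sigma$, and for $i=1,2$ and $s\le T$ put
$$
Z_i(s)=\delta^{-1}\big[f(X_i(\delta^2s))-f(x_i)\big].
$$
Observing $Z_i$ is the same as observing $X_i$. Define
$$
Q=\sup_{t\le h}\Big(\max_{j\ge3}X_j(t)-X_1(t)\wedge X_2(t)\Big)^+,
$$
with $Q=0$ for $n=2$, and
$$
e=\frac Q\delta+\sup_{s\le T}\Big|\frac{(X_1-X_2)(\delta^2s)}\delta-z-\sigma(x_2)(Z_1-Z_2)(s)\Big| .
$$
The proof uses only the following three facts, each uniform in $x$.

- **(F1)** The law of $(Z_1,Z_2)$ converges in total variation to that of $(B_1,B_2)$.
- **(F2)** $e\to0$ in probability.
- **(F3)** $\delta^{-1}(\sup_{t\le h}|X_1-X_2|+Q)$ is at most an $L^2$-bounded variable plus a variable tending to $0$ in $L^1$.

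To verify them, fix a compact neighbourhood of $K$ in $\mathcal S$. By (4), a jump or an exit from it occurs in the block with probability $o(1)$. Until then, Itô's formula shows that $Z_i$ is a Brownian motion with drift $\delta(b/\sigma-\sigma'/2)(X_i)=O(\delta)$. Girsanov's theorem gives (F1).

Next, $Q\le(\Delta-\delta^{2/3}/2)^++\Xi$ for small $c$. Since $(\Delta-\theta)^+\le\Delta^8\theta^{-7}$, (4) gives $\mathbb E_xQ=O(\delta^2)$. A first order expansion of $f^{-1}$ now gives (F2). The bound $|X_1-X_2|\le R\delta+\Delta+\Xi$ gives (F3).

For (i), construct a two-channel rule that follows the given policy while it is on channel $1$ or $2$, and otherwise stays put. It treats the independent paths of channels $3,\dots,n$ as private randomization. It is a Case $J$ rule, and it switches only at top switches of the given policy.

Let $\Gamma(Z)$ be its cost in the problem of Section 3 with parameters $(z,\sigma(x_2))$, evaluated on the paths $Z_1,Z_2$. When the given policy is on a channel $j\ge3$, its regret is at least $|X_1-X_2|-Q$. Since $\delta\cdot\delta^2=c$,
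$$
\Gamma(Z)\le c^{-1}(\text{block cost})+Te .
$$
By (F1), (F2) and Lemma 3.2, the expected block cost divided by $c$ is at least
$$
\mathbb E[\Gamma(Z)\wedge M]-\mathbb E[Te\wedge M]\ge V_J-CM^{-1/2}-o(1).
$$
Letting $M\to\infty$ proves (i).

For (ii), take rules from Lemma 3.2 at the points of a finite net in $(z,\sigma)$. For large $M$ and a fine net, the rule at the nearest point is $\varepsilon$-optimal. Apply it to $Z_1,Z_2$. Its block cost divided by $c$ is at most $\Gamma(Z)+Te$. It is also at most $M+T\delta^{-1}(\sup|X_1-X_2|+Q)$, so by (F3) it is uniformly integrable as $c\to0$. Truncating and using (F1) and (F2) proves (ii). $\square$

Let $F_K(y)=\mathbb P(X_1\in K,\,X_1\le y)$ in stationarity. For bounded continuous $\chi$, the joint density of the two best values and dominated convergence give
$$
\delta^{-1}\mathbb E\big[\chi(G/\delta,X_{(2)});\text{ regular}\big]\to n(n-1)\int_K\int_0^R\chi(z,y)\,p(y)^2F_K(y)^{n-2}\,dz\,dy.\tag{6}
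$$
Define
$$
\Lambda_J(T)=\binom n2\int_{\mathcal S}\sigma^{4/3}A_J(\sigma^{2/3}T)\,p^2F^{n-2}\,dy\ \le\ A_J\Lambda .
$$

**Lemma 4.2.** *$\liminf_{c\to0}L_J/\delta^2\ge A_J\Lambda$.*

**Proof:** Under any policy, the state at the start of each block is stationary. Apply Lemma 4.1(i) to every block and average using (6), noting that $c\delta/h=\delta^2/T$. Letting $R\uparrow\infty$ and $K\uparrow\mathcal S$, (2) gives $\liminf L_J/\delta^2\ge\Lambda_J(T)$. Now let $T\to\infty$ and use (1) and Fatou's lemma. $\square$

### The dyadic policy

Take $R=T^{3/4}$, and for levels $k=0,\dots,\bar k$ put
$$
\ell_k=2^kh,\qquad\theta_k=\delta\,(2^kT)^{3/4}.
$$
The longest length $\bar\ell=\ell_{\bar k}\le1$ is chosen below. A *level $k$ interval* has the form $[j\ell_k,(j+1)\ell_k)$. A *scan* visits all channels at one instant and ends on any desired one, at cost at most $nc$.

The policy scans at *epochs*. These are multiples of $h$, the first being $0$. At an epoch $t$ it acts as follows, and the next epoch is the end of the interval chosen.

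- If $G(t)\ge\theta_0$, take the largest $k$ such that $t$ is a multiple of $\ell_k$ and $G(t)\ge\theta_k$. Stay on the present leader during $[t,t+\ell_k)$. We call this a *hold*.
- If $G(t)<\theta_0$ and the state is regular, use the rule of Lemma 4.1(ii) for one block.
- Otherwise stay on the present leader for one block.

There is one exception. A hold is cancelled when a jump is observed, meaning any jump in Case I and a jump of the current channel in Case II. The next multiple of $h$ then becomes the next epoch. Until then, the policy scans and moves to the leader at this and every further observed jump.

**Lemma 4.3.** *In Case I, and in Case II without upward jumps,*
$$
\limsup_{c\to0}L_J/\delta^2\le\Lambda_J(T)+CT^{-1/4},
$$
*where $C$ does not depend on $T\ge1$. With upward jumps, $L_{\rm II}=O(\sqrt c)$.*

**Proof:** We bound each source of cost per unit time. Each bound sums over all intervals of a deterministic grid, whether or not the policy uses them. Stationarity therefore applies.

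*Scans.* A multiple of $h$ that is not a multiple of $\bar\ell$ is the midpoint of a unique level $k$ interval $[a,a+\ell_k)$ with $1\le k\le\bar k$. Suppose that $G(a)\ge\theta_k$ and that the interval contains no jump.

If $a$ is an epoch, a hold of level at least $k$ begins there. If not, $a$ is interior to a hold that has not been cancelled, and by nesting this hold covers the interval. In either case the midpoint is not an epoch. By (4) and (5), all scans, including those at jumps, cost at most
$$
Cc\Big(\frac1{\bar\ell}+1+\sum_{k=1}^{\bar k}\frac{\theta_k+\ell_k}{\ell_k}\Big)\le\frac{Cc}{\bar\ell}+C\delta^2\sum_{k\ge1}(2^kT)^{-1/4}+o(\delta^2).
$$

*Holds.* During a level $k$ hold, before any cancellation, the regret is at most $(\Delta-G)^+$ plus the total size of the unobserved upward jumps. Here $G$ is the gap at the start of the hold. By (4) and (5), the first term contributes at most
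$$
\sum_k\mathbb E[\Delta^8G^{-7};\,G\ge\theta_k]\le C\sum_k\ell_k^4\theta_k^{-6}=C\delta^2\sum_k(2^kT)^{-1/2}.
$$

*Cancelled holds.* For the rest of the block, the current channel was a leader at the last scan and has not jumped since. The regret is thus at most the block's $\Delta$ plus the unobserved upward jumps. By Hölder's inequality, the first term contributes at most
$$
\mathbb E[\Delta;\text{ the block has a jump}]=O(h^{1/2+7/8})=o(\delta^2).
$$

*Unobserved upward jumps.* These arise only in Case II with upward jumps. In the two preceding steps their total size is at most the value of $\Xi$ on the surrounding level $\bar k$ interval. They contribute at most $C\bar\ell$.

*Regular blocks.* By Lemma 4.1(ii), (6) and (2), these contribute at most $\delta^2(\Lambda_J(T)+C\varepsilon+o(1))$.

*Other blocks with $G<\theta_0$.* The regret is at most $\Delta+\Xi$, whose conditional mean is at most $Cw\sqrt h$. Formula (6), and the same computation for the whole event $\{G<\theta_0\}$, give
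$$
\delta^{-1}\mathbb P(G<\theta_0,\text{ not regular})\to Rn(n-1)\Big(\int_{\mathcal S}p^2F^{n-2}-\int_Kp^2F_K^{n-2}\Big).
$$
By Cauchy–Schwarz and (5), these blocks contribute at most $\delta^2(\varepsilon_K+o(1))$, where $\varepsilon_K\to0$ as $K\uparrow\mathcal S$ for fixed $T$.

For the first assertion, take $\bar\ell\in(1/2,1]$, add the bounds, and after $c\to0$ let $\varepsilon\downarrow0$ and $K\uparrow\mathcal S$. For the second, take $\bar\ell\in(\sqrt c/2,\sqrt c]$. $\square$

**Lemma 4.4.** *With upward jumps, $\liminf_{c\to0}L_{\rm II}/\sqrt c>0$.*

**Proof:** Choose $x_0<y_1<y_2$ in $\mathcal S$ and a smooth $\chi$ with values in $[0,1]$, compactly supported in $\mathcal S\cap(y_2,\infty)$, such that $\int\chi\,d\nu(x_0,\cdot)>0$. The generator applied to $\chi$ is bounded. By weak continuity of $\nu$, it is bounded below by a positive constant near $x_0$.

Dynkin's formula and (4) therefore give an interval $I$ around $x_0$ and constants $\beta,t_0>0$ such that, for $x\in I$ and $t\le t_0$,
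$$
\mathbb P_x(X(t)>y_2)\ge\beta t,\qquad\mathbb P_x\Big(\sup_{s\le t_0}X(s)\le y_1\Big)\ge\tfrac12 .
$$

Divide time into intervals of length $\sqrt c\le t_0$. With probability $(\int_Ip)^n>0$, all channels start a given interval in $I$. Given this, the channel in use just before the interval stays at or below $y_1$ throughout it with probability at least $1/2$.

Condition on that channel's path, the past and the randomization. These determine whether a switch occurs in the interval. If one does, the cost is at least $c$. If none does, any one idle channel forces an expected integrated regret of at least $(y_2-y_1)\beta c/2$. Each interval thus costs at least a fixed positive multiple of $c$ on average. $\square$

**Proof of Theorem 2.1:** First apply Lemmas 4.2 and 4.3 to two Ornstein–Uhlenbeck channels with $\sigma\equiv1$. There $\Lambda_{\rm II}(T)=A_{\rm II}(T)\Lambda$, so
$$
A_{\rm II}(T)\le A_{\rm II}\le A_{\rm II}(T)+CT^{-1/4}<\infty\qquad(T\ge1).\tag{7}
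$$
Lemma 3.1 gives the remaining claims about the constants. For general channels, (a) and (b) follow from Lemmas 4.2 and 4.3 on letting $T\to\infty$. Part (c) follows from Lemmas 4.3 and 4.4. $\square$

## 5. Many Gaussian Channels

We now prove Theorem 2.2. Put
$$
H=\log(1/c),\qquad u=\sqrt{2\log n},\qquad K=[-H,H].
$$
For $\alpha<1$, define $t_*=\frac12|\log(1-\alpha)|$, so that $1-e^{-2t_*}=\alpha$. Call a quantity *negligible* if it is $O(c^r)$ for every $r$.

We use the following standard Gaussian estimates. We have $\mathbb EX_{(1)}\sim u$, and $X_{(1)}/u\to1$ in probability. For $\eta>0$, the probability that $X_{(2)}<(1-\eta)u$ is negligible. So is the probability that some channel leaves $K$ within a unit time interval. Finally, fix $\rho>0$. A channel started in $K$ has, over a time $\ell\le c^\rho$, an oscillation with $r$th moment at most $C_r\ell^{r/2}$ for every $r\ge1$, because $H\ell=o(\sqrt\ell)$.

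**Lemma 5.1.** *For fixed $m\ge1$ and $\theta\le1$,*
$$
\mathbb P(X_{(1)}-X_{(m+1)}\le\theta)\le C_m(u\theta)^m.\tag{8}
$$
*The density of $G$ is $(1+o(1))u$ uniformly on $[0,R\delta]$, and $\mathbb P(G<R\delta,\text{ not regular})=o(\delta)$. Lemma 4.1 remains valid with the present $n$ and $K$.*

**Proof:** Given $X_{(m+1)}=y$, the $m$ higher values are independent normals conditioned to exceed $y$. The normal hazard rate at $x$ is at most $1+x^+$. So each of them lies below $y+\theta$ with probability at most $\theta(2+y^+)$. Since $\mathbb E(2+X_{(1)}^+)^m\le C_mu^m$, (8) follows. Taking $m=2$ and $\theta=\delta^{2/3}$ gives the claim about states that are not regular.

With $\varphi,\Phi$ the normal density and distribution function, the density of $G$ at $\theta$ is
$$
n(n-1)\int\varphi(y+\theta)\varphi(y)\Phi(y)^{n-2}\,dy .
$$
At $\theta=0$, integration by parts shows that this equals $\mathbb EX_{(1)}$. For $\theta\le R\delta$ we have $\varphi(y+\theta)/\varphi(y)\to1$ uniformly on $K$, and the integral outside $K$ is negligible.

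It remains to check (F1)–(F3). The drift of $Z_i$ is $O(\delta H)$ until $X_i$ leaves $[-2H,2H]$, which gives (F1). As $\sigma$ is constant, $e=Q/\delta$. The bound $\mathbb E_x\Delta^r\le C_rn\delta^r$ for all $r$ makes $\mathbb E_xQ\le\mathbb E_x(\Delta-\delta^{2/3}/2)^+$ negligible. This gives (F2). Together with the oscillation bound for channels $1$ and $2$, it gives (F3). $\square$

**Proof of the upper bounds in (a) and (b):** We begin with Case II and $\alpha<1$. Fix $t_0\in(0,t_*)$, and then $\eta\in(0,1/2)$ with
$$
\alpha(1-2\eta)^2>1-e^{-2t_0}.
$$
Fix $\rho\in(0,\alpha\eta^2)$, and take $\bar\ell\in(c^\rho/2,c^\rho]$, $\omega=c^{\rho/3}$ and $m=\lceil7/\rho\rceil$. Call the level $\bar k$ intervals *periods*, and group them into *rounds* of $\lfloor t_0/\bar\ell\rfloor$ periods. The policy has three layers.

1. At the start of a round, scan all channels. Those with value at least $\eta u$ are *eligible* for that round.
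2. At the start of a period, scan the eligible channels and *shortlist* the best $m$. If there are fewer than $m$, add arbitrary channels.
3. During the period, run the dyadic policy on the shortlist, with thresholds $\theta_k\wedge\omega$.

The first layer costs $(1+o(1))nc/t_0$ per unit time. The mean number of eligible channels is at most $n^{1-\eta^2}$, so the second layer costs $O(n^{1-\eta^2}c^{1-\rho})=o(nc)$.

Call a period *good* if both of the following hold.

- Every channel stays in $K$ and oscillates by at most $\omega/2$.
- At its start, at most $m$ channels are within $2\omega$ of the top, and all of these are eligible.

The first condition fails with negligible probability. By (8), more than $m$ channels are within $2\omega$ of the top with probability $O(c^2)$. Outside an event of negligible probability, all channels that close to the top exceed $(1-\eta)u$.

A channel that was below $\eta u$ at the start of the round exceeds $(1-\eta)u$ at a given time in the round with probability at most
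$$
\exp\Big(-\frac{(1-2\eta)^2u^2}{2(1-e^{-2t_0})}\Big)\le c^{1+\eta'}
$$
for some $\eta'>0$. A period is therefore bad with probability $O(c^2+nc^{1+\eta'})$.

The third layer spends $O(c/h)=o(1)$ per unit time on switches. The regret is at most $2H$ unless a channel leaves $K$, and that event makes a negligible contribution by Cauchy–Schwarz. So bad periods contribute $O(H(c^2+nc^{1+\eta'}))=o(nc)$.

In a good period, every channel outside the shortlist stays more than $\omega$ below the top. The shortlist thus determines the true leader and $G\wedge\omega$. It also determines whether the state is regular, since $\omega>\delta^{2/3}$. A hold that starts with $G\ge\omega$ has no regret, and any other level $k$ hold starts with $G\ge\theta_k$.

Consequently the pathwise bounds in the proof of Lemma 4.3 apply on good periods, with scans costing $O(c)$ and with $\Delta$ taken over the shortlist. The shortlist is fixed at the start of the period, so this $\Delta$ has conditional eighth moment at most $C\ell^4$ from any state in $K^n$. In place of (5), (8) gives
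$$
\mathbb P(G\le\theta)\le Cu\theta,\qquad\mathbb E[G^{-7};\,G\ge\theta]\le Cu\theta^{-6}.
$$

Scans and holds therefore contribute at most $Cc/\bar\ell+Cu\delta^2T^{-1/4}$. By Lemma 5.1 and (2) with $\sigma=\sqrt2$, regular blocks contribute at most $u\delta^2(2^{-1/3}A_{\rm II}+C\varepsilon+o(1))$. The other blocks with $G<\theta_0$ have probability $o(\delta)$ and mean regret $O(\delta)$. Altogether,
$$
L_{\rm II}\le(1+o(1))\frac{nc}{t_0}+u\delta^2\big(2^{-1/3}A_{\rm II}+CT^{-1/4}+C\varepsilon+o(1)\big).
$$
Now let $\varepsilon\downarrow0$, $T\to\infty$ and $t_0\uparrow t_*$, in this order.

In Case I, for any $\alpha$, the shortlist is selected from all channels for free. With $\rho=1/4$, a period is bad with probability $O(c^2)$, and $c/\bar\ell=o(\delta^2)$. The same argument gives $L_{\rm I}\le(1+o(1))2^{-1/3}A_{\rm I}u\delta^2$. Note that $2^{-1/3}A_{\rm I}=(3/4)^{2/3}$. $\square$

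**Proof of the lower bounds in (a) and (b):** Repeat the proof of Lemma 4.2 using Lemma 5.1. It shows that regret and top switches alone cost at least
$$
(1-o(1))\,2^{-1/3}A_Ju\delta^2\tag{9}
$$
per unit time, over every block. This proves (a), and also (b) for $\alpha<1/3$. For $1/3\le\alpha<1$, we show that the other switches cost at least $(1-o(1))nc/t_*$.

Fix $t_1>t_*$ and a small $\eta>0$ with $\alpha(1+3\eta)^2<1-e^{-2t_1}$. By the upper bound, we need only consider policies with loss $O(nc+u\delta^2)\le nc^{1-o(1)}$.

Let $\mathcal V_t$ be the set of channels occupied during $[t-t_1,t]$. Let $E_t$ be the event that:

- $|\mathcal V_t|\le(1-2\eta)n$;
- at most $\eta n$ channels were below $-\eta u$ at time $t-t_1$;
- $X_{U(t)}(t)\le(1+\eta)u$.

Condition on the past up to $t-t_1$, the randomization, the set $\mathcal V_t$, and the paths of its channels. On $E_t$, at least $\eta n$ unvisited channels started the window at or above $-\eta u$. Each independently exceeds $(1+2\eta)u$ at time $t$ with probability at least
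$$
1-\Phi\Big(\frac{(1+3\eta)u}{\sqrt{1-e^{-2t_1}}}\Big)\ge c^{1-\eta'}
$$
for some $\eta'>0$. If one does, the regret is at least $\eta u\ge1$. The mean regret at time $t$ is therefore at least
$$
\tfrac12\,\mathbb P(E_t)\min(1,\eta nc^{1-\eta'}).
$$
By the bound on the loss, the upper long run average of $\mathbb P(E_t)$ tends to $0$ with $c$. The last two conditions defining $E_t$ hold with probability $1-o(1)$, uniformly over policies. Hence the lower long run average of $\mathbb E|\mathcal V_t|$ is at least $(1-2\eta-o(1))n$.

Outside an event of negligible probability, $X_{(2)}>u/2$ at every block start in $[t-t_1-h,t]$. A channel entered by a top switch in the window must then have exceeded $u/2$ in that interval. The mean number of channels that do so is $o(n)$. All but one of the remaining channels in $\mathcal V_t$ were entered in the window by other switches.

Those switches thus have rate at least $(1-2\eta-o(1))n/t_1$. Add their cost to (9), and let $\eta\downarrow0$ and $t_1\downarrow t_*$. $\square$

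**Proof of (c):** Using only $\lfloor c^{-\alpha'}\rfloor$ channels with $0<\alpha'<1$, part (b) gives $g_{\rm II}\ge(1-o(1))\sqrt{2\alpha'H}$. Let $\alpha'\uparrow1$.

For the converse, write $X_i(t)=cX_i(t-H)+\xi_i$. The $\xi_i$ are independent centred normals with variance below $1$, independent of the past up to $t-H$. List the channels in order of first occupation during $[t-H,t]$, and complete the list in index order.

The identity $i_k$ of the $k$th channel is determined by that past, the randomization, and the paths of the preceding channels. So $\xi_{i_k}$ has the same normal law, and for $\varepsilon>0$,
$$
\sum_k\mathbb E\Big(\xi_{i_k}-\sqrt{2(1+\varepsilon)\log k}\Big)^+\le\sum_{k\ge1}k^{-1-\varepsilon}=:C_\varepsilon .
$$
If the window contains $N_t$ switches, then $U(t)=i_k$ for some $k\le N_t+1$. Hence
$$
\mathbb EX_{U(t)}(t)\le c\,\mathbb EX_{(1)}+C_\varepsilon+\mathbb E\sqrt{2(1+\varepsilon)\log(1+N_t)} .
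$$
A policy with nonnegative average reward has switching rate at most $\mathbb EX_{(1)}/c$. Averaging over $t$ and applying Jensen's inequality gives
$$
g_{\rm II}\le C_\varepsilon+o(1)+\sqrt{2(1+\varepsilon)\log\big(1+H\,\mathbb EX_{(1)}/c\big)}=(1+o(1))\sqrt{2(1+\varepsilon)H}.
$$
Let $\varepsilon\downarrow0$. Finally, $g_{\rm I}\sim u$ by (a). $\square$

## 6. A Local Policy for Arbitrary Channels

The bound in Theorem 2.3 is achieved by a policy that remembers nothing about the idle channels. Each idle channel is probed at the events of an independent Poisson process of rate $\beta$. To probe $j$ from $i$, switch to $j$, remain there with probability $(X_j-X_i)^+$, and otherwise return at once. This is a single-agent version of the pairwise comparison dynamics of Smith [11].

**Proof of the inequality in Theorem 2.3:** Fix $L>L_{\rm I}$ and a Case I policy $U^*$ with loss at most $L$. If $L>2(n-1)/n^2$, then $8(n-1)L>1\ge L_{\rm II}^2$. So assume that $L\le2(n-1)/n^2$.

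Let $R^*(t)$ and $N^*(t)$ be the integrated regret and the number of switches of $U^*$. Condition on the channels and on $U^*$. Then our channel $U$ is a time-inhomogeneous Markov chain with rates $\beta(X_j-X_i)^+$.

This chain jumps onto $U^*$ at rate $\beta(X_{U^*}-X_U)^+$. When $U=U^*$, it jumps away at rate at most $\beta(n-1)(X_{(1)}-X_{U^*})$. The only other way for the two to separate is a switch of $U^*$. Meetings outnumber separations by at most one, so
$$
\beta\,\mathbb E\int_0^t(X_{U^*}-X_U)^+\,ds\le1+\mathbb EN^*(t)+\beta(n-1)\mathbb ER^*(t).
$$
Our expected integrated regret is therefore at most $n\,\mathbb ER^*(t)+(1+\mathbb EN^*(t))/\beta$. Each probe costs at most $2c$, and thus
$$
L_{\rm II}\le2(n-1)\beta c+\max\Big(n,\frac1{\beta c}\Big)L .
$$
Choose $\beta c=\sqrt{L/(2(n-1))}$, which is at most $1/n$. Then $L_{\rm II}\le\sqrt{8(n-1)L}$. Let $L\downarrow L_{\rm I}$. $\square$

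**Proof of the lower bound on the constant:** Take independent stationary channels on $\{0,1\}$ with upward rate $1$ and downward rate $1/\gamma-1$. By [12, Theorem 2.1], for $c<\gamma$ the policy that moves to a good channel whenever necessary has loss $c\,[1-\gamma-(1-\gamma)^n]/\gamma$. Hence $L_{\rm I}\le(n-1)c$.

In Case II, put $s=\sqrt{2c}$. At time $t\ge s$, let $a_j\in[0,\infty]$ be the time since idle channel $j$ was last occupied. Given the observations, the idle channels are independent, and channel $j$ is good with probability at least $\gamma(1-e^{-a_j/\gamma})$. As $c\to0$, the conditional probability that some idle channel is good is therefore at least $(1-o(1))\sum_j(a_j\wedge s)$, uniformly in the $a_j$.

Writing $N[t-r,t]$ for the number of switches in that interval, we have
$$
\sum_j(a_j\wedge s)\ge(n-1)s-\int_0^sN[t-r,t]\,dr .
$$
The current channel is bad with probability at least $(1-\gamma)^n$. On averaging over $t$, the integral above contributes at most $s^2/2=c$ per switch, which the switching cost offsets. Hence
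$$
L_{\rm II}\ge(1-o(1))(1-\gamma)^n(n-1)\sqrt{2c},
$$
and so $\liminf_{c\to0}L_{\rm II}^2/L_{\rm I}\ge2(1-\gamma)^{2n}(n-1)$. Let $\gamma\downarrow0$. $\square$

## 7. Conclusion and Extensions

We have compared full and partial observation over all policies. For a fixed number of channels satisfying Assumption A, and small switching costs, there are two outcomes. Without upward jumps, information is worth the universal factor $\kappa$ in switching cost. With upward jumps, no constant factor compensates for its absence. For Ornstein–Uhlenbeck channels, Theorem 2.2 shows how this comparison changes as channels are added. For rewards in $[0,1]$, the two-state model of [12] attains the worst possible ratio $L_{\rm II}^2/L_{\rm I}$ up to a constant factor.

Theorems 2.1 and 2.2 are asymptotic and do not identify an optimal policy at a given positive cost. The numerical value of $\kappa$ also remains to be found, although (7) reduces it to finite horizon problems with an error of order $T^{-1/4}$. Other open questions are the leading constant with upward jumps and the best constant in Theorem 2.3. For non-identical channels, the two contenders at a tie may have different volatilities, and we expect the ratio of these volatilities to enter the constant.
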